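\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\SSb}{\mathrm{SS}_{\mathrm{between}}}
\newcommand{\SSw}{\mathrm{SS}_{\mathrm{within}}}
\newcommand{\DPHCT}{\textsc{DP-HCT}}
\newcommand{\DPSW}{\textsc{DP-SW}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Classification with Rare Useful Features and Any Number of Classes:\\
Exact Accuracy, the Phase Diagram, and the Range of Optimality of Higher Criticism Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

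\begin{document}
\maketitle

\begin{abstract}
We study classification into $C$ classes from $n$ training samples when few of the $p$ features are useful. In a Gaussian model with spherical class contrasts, Moryoussef and Kipnis (2026) located the transition from chance-level to perfect accuracy for $C=O(\log p)$ and $n=p^{o(1)}$. They showed that Diversity Pursuit Higher Criticism Thresholding (DP-HCT) attains it, and left larger samples open. We determine the optimal accuracy itself, up to $o(1)$, for arbitrary $C$, $n$ and rarity, provided that a single coordinate of a single observation is only weakly informative. The accuracy is an explicit function of one signal-to-noise parameter. We also derive the sharp boundary for $n=p^{\theta+o(1)}$, $0\le\theta<1$, and every $2\le C\le n/2$. Below it, no classifier improves on guessing by a constant factor. In the rare-and-weak range, DP-HCT attains this boundary if and only if the class size $n_c=n/C$ diverges. For fixed $n_c$ it needs a non-centrality larger by exactly $\sqrt{n_c/(n_c-1)}$, and pooling the variance estimate removes this loss. Finally, under slightly stronger conditions, a tuning-free weighting of the features attains the optimal accuracy, even inside the critical window.
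\end{abstract}

\section{Introduction}

In many high-dimensional classification tasks, the class of an observation affects only a few of its coordinates, and affects each of them slightly. A classifier then faces two obstacles. The training data may not reveal which coordinates matter, and the coordinates they do reveal may say too little about a new observation. For two classes, the rare-and-weak theory describes both obstacles \citep{dj08,dj09,jin09,ipt09}.

\citet{mk26} extended this theory to a growing number of classes. For $C\sim2s\log p$ classes and a fraction $p^{-\beta}$ of useful features, they found a boundary $\xi^\star(\beta,s)$ for the signal strength. Below it, the data are indistinguishable from noise. Above it, provided that $n=p^{o(1)}$, higher criticism thresholding of ANOVA p-values (\DPHCT{}) gives a consistent classifier. Their converse captures the first obstacle only, and they leave polynomial sample sizes open. Their results also do not cover more than logarithmically many classes, or the behavior at the boundary.

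We treat these cases together by asking a more precise question: what is the largest attainable accuracy? The answer depends on $C$ and on a number $S$, the normalized squared length of the posterior mean of the class contrasts. Asymptotically, the problem is as hard as finding the one shifted coordinate among $C$ independent standard normal variables when the shift is $\sqrt S$.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=*]
\item \textbf{The exact optimal accuracy.} Theorem~\ref{thm:exact} shows that the optimal accuracy is $\int\Phi(z+\sqrt S)^{C-1}\phi(z)\,dz+o(1)$. Its only condition is $(\tau/\sigma)^2\sqrt{\log C}\to0$, where $\tau/\sigma$ is the signal-to-noise ratio of one useful coordinate of one observation.

\item \textbf{The phase diagram for polynomial sample sizes and any number of classes.} Theorems~\ref{thm:imp} and~\ref{thm:hct} and Corollary~\ref{cor:outer} establish the thresholds in Table~\ref{tab:phase}, with sharp constants. In the rare-and-weak range, the accuracy below the threshold is $(1+o(1))/C$. When $C\to\infty$, this is stronger than the earlier bound $1/C+o(1)$.

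\item \textbf{The exact threshold of \DPHCT{}.} In the rare-and-weak range, \DPHCT{} is optimal whenever $n/C\to\infty$. This answers the question of \citet{mk26}. It is strictly suboptimal when $n/C$ is fixed, while a pooled-variance version remains optimal (Theorem~\ref{thm:hct}).

\item \textbf{Adaptive attainment of the optimal accuracy.} Smooth feature weights, chosen by Stein's unbiased risk estimate, achieve the accuracy of Theorem~\ref{thm:exact} without knowledge of any model parameter (Theorem~\ref{thm:sw}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Critical ANOVA non-centrality $\lambda$ for $n=p^{\theta+o(1)}$ and $\epsilon=p^{-\beta}$. The functions $\rho^\star_\theta$ and $\xi^\star_\theta$ are defined in~\eqref{eq:boundary}. \citet{mk26} cover the second and third rows with $\theta=0$.}
\label{tab:phase}
\medskip
\begin{tabular}{lll}
\toprule
Rarity & Classes & Critical value\\
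\midrule
$0<\beta<(1-\theta)/2$ & $C\to\infty$ & $\lambda^2=2nC\log C/(p\epsilon^2)$\\
$(1-\theta)/2<\beta<1-\theta$ & $C=o(\log p)$ & $\lambda=2\rho^\star_\theta(\beta)\log p$\\
$(1-\theta)/2<\beta<1-\theta$ & $C\sim2s\log p$ & $\lambda=2\xi^\star_\theta(\beta,s)\log p$\\
$(1-\theta)/2<\beta<1-\theta$ & $C/\log p\to\infty$ & $\lambda^2=4\rho^\star_\theta(\beta)\,C\log p$\\
$1-\theta<\beta<1$ & $C\to\infty$ & $\lambda^2/(\lambda+C)=2n\log C/(p\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Significance of the contributions compared to previous work.}
The model, the procedure \DPHCT{} and the function $\xi^\star$ are due to \citet{mk26}. Their phase transition is the case $\theta=0$, $C=O(\log p)$ of Theorems~\ref{thm:imp} and~\ref{thm:hct}. For two classes, the rescaling of the boundary by $1-\theta$ is known \citep{ipt09,jin09}, as is its attainment by higher criticism \citep{fjy13}. \citet{ipt09} also report a multiclass extension of their setting. \citet{ap19} allow many classes and deterministic means. They give sufficient conditions based on exact recovery of the useful features, and a Fano bound for known means. Those results do not determine the constants in Table~\ref{tab:phase}.

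The integral in Theorem~\ref{thm:exact} is the classical success probability of orthogonal signaling. \citet{zb16} obtained it as a limiting Bayes accuracy for a fixed number of random classes with known distributions, under asymptotic normality assumptions. \citet{tos20} obtained it for a fixed number of dense Gaussian means with $n\asymp p$. Here $C$ may be as large as $n$, and the means may be too sparse and weak to estimate. Empirical Bayes weighting of features was proposed for two classes by \citet{efron09} and \citet{gp09}. Tuning by an unbiased risk estimate goes back to \citet{stein81} and \citet{dj95}.

\paragraph{Analysis Overview}
For polynomial $n$, classification can be impossible even though the data are easily distinguished from noise. We therefore compare the model with a reference law that keeps the training data, but lets each test coordinate depend on them only through the between-class sum of squares. A spectral bound for the posterior on the sphere shows that the resulting log-likelihood ratio is nearly linear in the test point. Its mean has relative error $O(\tau^2/\sigma^2)$, uniformly in all other parameters. The converse argument of \citet{vh94} then bounds the accuracy.

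For achievability, we condition on all sums of squares. This fixes any data-driven weights and leaves the directions of the contrasts independent and uniform, so one lemma covers all our classifiers. From \citet{mk26} we take the tail exponent for $C=O(\log p)$, a monotone likelihood-ratio bound, and the argument that turns a large HC score into a bound on selection counts.

\paragraph{Organization}
Section~\ref{sec:method} describes the procedures and Section~\ref{sec:model} the model. The results are stated in Section~\ref{sec:main} and proved in the Supplementary Material.

\section{Diversity Pursuit by Thresholding and by Weighting}
\label{sec:method}

The training set has $n_c=n/C$ observations in $\mathbb R^p$ from each of $C\ge2$ classes. Put $k=C-1$ and $P=I_C-C^{-1}\one\one^\top$. For feature $j$, let $\hat\mu_{\cdot,j}\in\mathbb R^C$ be the vector of class sample means, let $\SSb(j)=n_c\|P\hat\mu_{\cdot,j}\|^2$, and let $\SSw(j)$ be the within-class sum of squares. Ties between classes are broken uniformly at random. In this section $n_c\ge2$.

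\subsection{Feature screening}

\DPHCT{} computes the p-value $\pi_j^F$ of the ANOVA statistic
\[
f_j=\frac{\SSb(j)/k}{\SSw(j)/(n-C)}
\]
under the $F_{k,n-C}$ law. Given the ordered p-values and a fixed $\gamma_0\in(0,1)$, it finds the index $j^\star\le\gamma_0p$ that maximizes
\[
\mathrm{HC}_{p,j}=\frac{j-p\pi_{(j)}}{\sqrt{j(1-j/p)}} .
\]
It keeps the features $\hat{\mathcal J}=\{j:\pi_j\le\pi_{(j^\star)}\}$ and assigns a point $x$ to $\arg\max_c\sum_{j\in\hat{\mathcal J}}\hat\mu_{c,j}x_j$.

\emph{Pooled} \DPHCT{} is the same procedure applied to the $\chi^2_k$ p-values of $\SSb(j)/\hat\sigma^2$, where
\[
\hat\sigma^2=\frac1{p(n-C)}\sum_{j=1}^p\SSw(j).
\]

\subsection{Feature weighting}

Let $G(\kappa)=\E e^{\kappa\langle U,u\rangle}$, where $U$ is uniform on the unit sphere of a $k$-dimensional space and $u$ is a unit vector of that space. Its logarithmic derivative is a ratio of modified Bessel functions,
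\[
\alpha(\kappa)=\alpha_k(\kappa)=G'(\kappa)/G(\kappa)=I_{k/2}(\kappa)/I_{k/2-1}(\kappa).
\]
For $\epsilon\in(0,1]$, $\lambda>0$ and $R>0$, define
\begin{equation}
\label{eq:weights}
\ell_\lambda(R)=e^{-\lambda/2}G(\sqrt\lambda R),\qquad
w_{\epsilon,\lambda}=\frac{\epsilon\ell_\lambda}{1-\epsilon+\epsilon\ell_\lambda},\qquad
\omega_{\epsilon,\lambda}(R)=\sqrt\lambda\,w_{\epsilon,\lambda}(R)\,\alpha(\sqrt\lambda R).
\end{equation}
Let $\mathcal G$ be the set of pairs $g=(\epsilon',\lambda')$ such that $\epsilon'\in(0,1]$ and $\sqrt{\lambda'}\in(0,\sqrt n/\log(np)]$ are integer multiples of $1/(np)$. \emph{Diversity Pursuit with Stein Weights} (\DPSW{}) has three steps.
\begin{enumerate}[label=(\roman*),nosep]
\item Compute $\hat R_j=\sqrt{\SSb(j)}/\hat\sigma$ and $D_j=P\hat\mu_{\cdot,j}/\|P\hat\mu_{\cdot,j}\|$.
\item Find $\hat g\in\mathcal G$ that maximizes
$\Xi_g=\sum_j\{2\hat R_j\omega_g(\hat R_j)-2\lambda'w_g(\hat R_j)+\omega_g(\hat R_j)^2\}$.
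\item Assign $x$ to $\arg\max_c\sum_j\omega_{\hat g}(\hat R_j)D_{j,c}\,x_j$.
\end{enumerate}
The grid $\mathcal G$ has at most $(np)^3$ points.

\section{Multiclass Rare-and-Weak Useful Feature Model}
\label{sec:model}

\subsection{Data generation}

We use the model $\mathrm{MCRW}(p,C,\epsilon,\tau)$ of \citet{mk26}. The vector of class means at feature $j$ is
\[
\mu^{(j)}=B_j\,\tau\sqrt C\,U_j ,
\]
where $B_j\sim\mathrm{Bernoulli}(\epsilon)$, $U_j$ is uniform on the unit sphere of $\one^\perp\subset\mathbb R^C$, and all these variables are independent. Feature $j$ is \emph{useful} if $B_j=1$. As in their proofs, useless features have mean zero. Given the means, observations are independent, and an observation from class $c$ has independent $\mathcal N(\mu_c^{(j)},\sigma^2)$ coordinates. A useful feature has ANOVA non-centrality
\[
\lambda=n\tau^2/\sigma^2 .
\]
The test point has a uniformly distributed label $Y$. The \emph{accuracy} of a classifier is the probability that it returns $Y$. We write $\Acc^\star$ for the supremum of the accuracy over all classifiers, including those that know $(\epsilon,\tau,\sigma)$.

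\subsection{The effective signal-to-noise ratio}

Let $R^2\sim(1-\epsilon)\chi^2_k+\epsilon\chi_k^2(\lambda)$, which is the law of $\SSb(j)/\sigma^2$. With $\phi$ and $\Phi$ the standard normal density and distribution function, define
\begin{equation}
\label{eq:S}
S=\frac{p}{kn_c}\,\E\,\omega_{\epsilon,\lambda}(R)^2,\qquad
A_C(S)=\int\Phi(z+\sqrt S)^{C-1}\phi(z)\,dz .
\end{equation}
Both are one-dimensional integrals. For independent standard normal variables $Z_c$, we have $A_C(S)=\Prob\{Z_1+\sqrt S>\max_{c\ge2}Z_c\}$. The maximum is $\sqrt{2\log C}+o_\Prob(1)$ as $C\to\infty$, so uniformly in $S$,
\begin{equation}
\label{eq:AC}
A_C(S)=\Phi\bigl(\sqrt S-\sqrt{2\log C}\bigr)+o(1)\qquad(C\to\infty).
\end{equation}

\subsection{Model calibration for asymptotic analysis}

All limits are as $p\to\infty$, and all parameters may depend on $p$. Theorems~\ref{thm:exact} and~\ref{thm:sw} need no calibration. For Theorems~\ref{thm:imp} and~\ref{thm:hct}, we fix $\theta\in[0,1)$ and $\beta$ in the \emph{rare-and-weak range} $((1-\theta)/2,\,1-\theta)$, and assume
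\begin{equation}
\label{eq:cal}
\epsilon=p^{-\beta},\qquad n=p^{\theta+o(1)},\qquad \log p=o(n),\qquad n_c\ge2,\qquad \frac{n_c}{n_c-1}\to\zeta\in[1,2].
\end{equation}
Thus $\zeta=1$ exactly when $n_c\to\infty$. Nothing else is assumed about $C$.

\section{Main Results: Optimal Accuracy, Phase Transition, and the Threshold of \DPHCT{}}
\label{sec:main}

\subsection{The optimal accuracy}

\begin{theorem}[Exact optimal accuracy]
\label{thm:exact}
For any sequences $C\ge2$, $n_c\ge1$, $\epsilon\in(0,1]$ and $\tau>0$ with $(\tau/\sigma)^2\sqrt{\log C}\to0$,
\[
\Acc^\star=A_C(S)+o(1).
\]
In particular, if $C\to\infty$, then $\Acc^\star=\Phi(\sqrt S-\sqrt{2\log C})+o(1)$.
\end{theorem}

In the calibration of \citet{mk26}, the condition reads $n\gg\log p\sqrt{\log\log p}$. The theorem then applies on the boundary as well as on either side of it.

\subsection{The classification boundary}

We recall the function $\xi^\star$. For $s>0$, let $x_s(q)\ge s$ solve $x-s-s\log(x/s)=q$, and let $x_0(q)=q$. Put
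\[
\Psi_{r,s}(q)=\sup_{0\le u<1}\Bigl\{u\,x_s(q)+s\log(1-u)-\frac{ru}{1-u}\Bigr\}.
\]
By Proposition~12 of \citet{mk26}, for $\beta\in(1/2,1)$ and $s\ge0$ there is a number $\xi^\star(\beta,s)>0$ such that
\begin{equation}
\label{eq:sign}
\max_{0\le q\le1}\Bigl\{\frac12-\beta+\frac q2-\Psi_{r,s}(q)\Bigr\}\quad\text{has the sign of}\quad r-\xi^\star(\beta,s).
\end{equation}
The same proposition gives $\xi^\star(\beta,0)=\lim_{s\to0}\xi^\star(\beta,s)=\rho^\star(\beta)$, and $\xi^\star(\beta,s)\sim\sqrt{2s\rho^\star(\beta)}$ as $s\to\infty$. Here $\rho^\star$ is the Ingster--Donoho--Jin detection boundary. It equals $\beta-1/2$ for $\beta\le3/4$ and $(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. Define
\begin{equation}
\label{eq:boundary}
\xi^\star_\theta(\beta,s)=(1-\theta)\,\xi^\star\Bigl(\frac\beta{1-\theta},\frac s{1-\theta}\Bigr),\qquad
\rho^\star_\theta(\beta)=\xi^\star_\theta(\beta,0).
\end{equation}
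We measure the signal against the corresponding non-centrality, and assume that
\begin{equation}
\label{eq:ratio}
\frac{\lambda}{\lambda^\star}\to\varrho\in(0,\infty),\qquad\text{where}\quad
\lambda^\star=2\,\xi^\star_\theta\Bigl(\beta,\frac{C-1}{2\log p}\Bigr)\log p .
\end{equation}
This single expression contains the three middle rows of Table~\ref{tab:phase}.

\subsection{Impossibility below the boundary}

\begin{theorem}[Impossibility below the boundary]
\label{thm:imp}
Assume \eqref{eq:cal} and \eqref{eq:ratio}. If $\varrho<1$, then $\Acc^\star=(1+o(1))/C$.
\end{theorem}

\subsection{When \DPHCT{} succeeds}

\begin{theorem}[The threshold of \DPHCT{}]
\label{thm:hct}
Assume \eqref{eq:cal} and \eqref{eq:ratio}.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $\varrho>1$, the accuracy of pooled \DPHCT{} tends to one.
\item If $\varrho>\sqrt\zeta$, the accuracy of \DPHCT{} tends to one.
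\item If $\varrho<\sqrt\zeta$, the accuracy of \DPHCT{} is at most $1/C+o(1)$. This remains true if the HC threshold is replaced by any function of the $F$-test p-values and the model parameters.
\end{enumerate}
\end{theorem}

For example, take two observations per class and $1<\varrho<\sqrt2$. The accuracy of \DPHCT{} tends to zero, even with the ideal threshold, while that of pooled \DPHCT{} tends to one. The reason is that the denominator of the $F$ statistic fluctuates on the same scale as its numerator when $n_c$ is fixed.

\subsection{Attaining the optimal accuracy}

\begin{theorem}[Adaptive optimality]
\label{thm:sw}
Suppose that $n_c\ge2$, $n\ge\log^3(np)$ and $\tau/\sigma\le1/\log(np)$. For any sequences $C\ge2$ and $\epsilon\in(0,1]$, the accuracy of \DPSW{} is $A_C(S)+o(1)=\Acc^\star+o(1)$.
\end{theorem}

Evaluating $S$ gives the two remaining rows of Table~\ref{tab:phase}.

\begin{corollary}[Dense and very rare useful features]
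\label{cor:outer}
Let $n=p^{\theta+o(1)}$ with $\theta\in(0,1)$, $\epsilon=p^{-\beta}$, $n_c\ge2$ and $C\to\infty$. Define $\lambda_\dagger>0$ by
\[
\lambda_\dagger^2=\frac{2nC\log C}{p\epsilon^2}\quad\text{if }0<\beta<\frac{1-\theta}2,\qquad
\frac{\lambda_\dagger^2}{\lambda_\dagger+C}=\frac{2n\log C}{p\epsilon}\quad\text{if }1-\theta<\beta<1 .
\]
Suppose that $\lambda/\lambda_\dagger\to\varrho\in(0,\infty)$. If $\varrho<1$, then $\Acc^\star\to0$. If $\varrho>1$, the accuracy of \DPSW{} tends to one.
\end{corollary}

\section{Conclusion}

In the spherical multiclass model, the number $S$ determines the optimal accuracy, and its asymptotics give sharp thresholds for polynomial sample sizes and any number of classes. Higher criticism attains the rare-and-weak threshold once the variance is estimated precisely enough, and smooth weights attain the accuracy itself. These results are asymptotic and are not accompanied by experiments. They rely on balanced classes, independent features and a common noise level; the last assumption is what makes pooling legitimate.

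\clearpage
\appendix
\section*{Supplementary Material}

\section{Notation and auxiliary facts}

\subsection{Notation}

All procedures are scale invariant, so we set $\sigma=1$. Write $L=\log p$, $\bar\theta=1-\theta$ and $n'=kn_c\in[n/2,n]$. Note that $\lambda/n'\le2\tau^2$. The positive constants $K$ and $c_0$ do not depend on $p$ and may vary between occurrences. ``With high probability'' means with probability $1-o(1)$. It suffices to prove each limit along some subsequence of an arbitrary subsequence, so we pass to subsequences freely.

Put $\nu_j=\sqrt{n_c}\,\mu^{(j)}=B_j\sqrt\lambda\,U_j$ and $W_j=\sqrt{n_c}\,P\hat\mu_{\cdot,j}$. Given $\nu_j$, we have $W_j\sim\mathcal N(\nu_j,P)$. Write $W_j=R_jD_j$ with $R_j=\|W_j\|$, and let $T_j=R_j^2=\SSb(j)$. From now on, $X_j=\mu^{(j)}_Y+Z_j$ is the $j$-th coordinate of the test point. The grand means and the within-class residuals are independent of $(\nu,W,X,Y)$, and $\SSw(j)\sim\chi^2_{n-C}$. We drop the index $j$ when discussing one feature. We write $\ell,w,\omega$ for the functions \eqref{eq:weights} at the true parameters.

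If $U$ is uniform on the unit sphere of a $d$-dimensional space containing $z$, then the even moments of $\langle z,U\rangle$ are at most those of $\mathcal N(0,\|z\|^2/d)$. Hence
\begin{equation}
\label{eq:subg}
\E e^{\langle z,U\rangle}\le e^{\|z\|^2/(2d)} .
\end{equation}
In particular, each coordinate of $\sqrt C\,U_j$ is symmetric, has variance one, and has even moments at most those of $\mathcal N(0,1)$.

\subsection{The posterior of a contrast}

The likelihood ratio of a useful feature against a useless one is $\ell(R)$, so $w(R)=\Prob(B=1\mid W)$. Given $B=1$ and $R$, the pair $(U,D)$ has density proportional to $e^{\kappa\langle U,D\rangle}$ with respect to the product of uniform laws, where $\kappa=\sqrt\lambda R$. Thus $U$ and $D$ are each uniform given $(B,R)$, and
\begin{equation}
\label{eq:post}
\E[\nu\mid W]=\omega(R)D,\qquad \E[D\nu^\top\mid B,R]=B\sqrt\lambda\,\alpha(\kappa)\,P/k .
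\end{equation}
The facts in the next lemma are classical; see \citet{amos74} and \citet{mny06}.

\begin{lemma}[Posterior direction]
\label{lem:bessel}
\textup{(a)} The function $\alpha(\kappa)$ is increasing, $\alpha(\kappa)/\kappa$ is decreasing, and
\[
0\le\frac1{\alpha(\kappa)}-\frac k\kappa\le1,\qquad
\frac{\kappa}{k+\kappa}\le\alpha(\kappa)\le\min\Bigl\{1,\frac\kappa k\Bigr\},\qquad
\alpha(\kappa)^2+\frac{k-1}\kappa\alpha(\kappa)\le1 .
\]
\textup{(b)} Given $B=1$ and $R$, every square-integrable function $g$ satisfies
\[
\operatorname{Var}\bigl(\E[g(U)\mid D]\bigr)\le\alpha(\kappa)^2\operatorname{Var}g(U).
\]
\end{lemma}

\begin{proof}
(a) The function $\alpha$ is the mean of $\langle U,u\rangle$ under exponential tilting, so it is increasing and lies in $[0,1]$. The recurrence $I_{a-1}-I_{a+1}=(2a/\kappa)I_a$ gives $1/\alpha_k=k/\kappa+\alpha_{k+2}$. This proves the first two displayed bounds and shows that $\kappa/\alpha_k$ is increasing. The third follows from the Bessel equation $G''+(k-1)G'/\kappa=G$ and from $G''/G\ge\alpha^2$.

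(b) By the Funk--Hecke formula, the conditional expectation multiplies spherical harmonics of degree $i$ by $I_{k/2-1+i}(\kappa)/I_{k/2-1}(\kappa)$. For $i\ge1$ these factors lie in $(0,\alpha(\kappa)]$, because $I_a(\kappa)$ is positive and decreasing in $a\ge0$ \citep[\S10.37]{nist}. For $k=1$ only the degrees $0$ and $1$ occur, and the factor is $\tanh\kappa=\alpha(\kappa)$.
\end{proof}

\subsection{The pooled variance estimate}

\begin{lemma}[Replacing $\sigma$ by $\hat\sigma$]
\label{lem:pool}
Let $n_c\ge2$ and $\tau=O(1)$. Then $\hat\sigma=1+O_\Prob((np)^{-1/2})$. If sets $E_p$ satisfy $\Prob\{(\nu,W)\in E_p\}\to0$, then $\Prob\{(\nu,W/\hat\sigma)\in E_p\}\to0$.
\end{lemma}

\begin{proof}
The first claim holds because $\hat\sigma^2$ is a normalized chi-square variable with $p(n-C)\ge np/2$ degrees of freedom. It is independent of $(\nu,W)$. Given $(\nu,\hat\sigma)$, the Kullback--Leibler divergence of the law of $W/\hat\sigma$ from that of $W$ is therefore
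\[
\mathrm{KL}=\frac{kp}2\bigl(\hat\sigma^{-2}-1+\log\hat\sigma^2\bigr)+\frac12(\hat\sigma^{-1}-1)^2\sum_j\|\nu_j\|^2
=O_\Prob\Bigl(\frac{k+\lambda}n\Bigr)=O_\Prob(1).
\]
By the data-processing inequality,
\[
\Prob\{(\nu,W/\hat\sigma)\in E_p\mid\nu,\hat\sigma\}\le\frac{\mathrm{KL}+\log2}{-\log\Prob\{(\nu,W)\in E_p\mid\nu\}} .
\]
The denominator tends to infinity in probability, and bounded convergence finishes the proof.
\end{proof}

\section{Tail exponents of ANOVA p-values}

Let $\pi^\chi$ be the $\chi^2_k$ p-value of $T$. For a continuous function $\Psi$, put
\[
\Delta(\Psi)=\max_{0\le q\le\bar\theta}\{\bar\theta-2\beta+q-2\Psi(q)\}.
\]

\begin{lemma}[Tail exponents]
\label{lem:tail}
Assume \eqref{eq:cal} and \eqref{eq:ratio}, and pass to a subsequence with $k/(2L)\to s\in[0,\infty]$. Then
\begin{equation}
\label{eq:orders}
\lambda\asymp L+\sqrt{kL},\qquad \tau^2\le K\sqrt{L/n}\to0,\qquad \Prob\{T>K(k+L)\}\le p^{-3}.
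\end{equation}
For $\bullet\in\{\chi,F\}$ there is a continuous nondecreasing function $\Psi^\bullet\ge0$ such that
\[
\Prob(\pi^\bullet\le p^{-q}\mid B=1)=p^{-\Psi^\bullet(q)+o(1)}\qquad\text{for each }q\ge0 .
\]
Moreover, $\Delta(\Psi^\chi)$ has the sign of $\varrho-1$, and $\Delta(\Psi^F)$ has the sign of $\varrho-\sqrt\zeta$.
\end{lemma}

\begin{proof}
The definition of $\Psi_{r,s}$ gives $\Psi_{r,s}(\bar\theta q)=\bar\theta\,\Psi_{r/\bar\theta,s/\bar\theta}(q)$. By \eqref{eq:sign},
\begin{equation}
\label{eq:sign2}
\Delta(\Psi_{r,s})\ \text{ has the sign of }\ r-\xi^\star_\theta(\beta,s).
\end{equation}

\emph{Case $s<\infty$.} Here $n_c\to\infty$, so $\zeta=1$. The boundary is continuous in $s$: this was recalled at $s=0$, and for $s>0$ it follows from \eqref{eq:sign} and the joint continuity of $\Psi_{r,s}(q)$. Thus $\lambda/(2L)\to r:=\varrho\,\xi^\star_\theta(\beta,s)$. Theorem~7 of \citet{mk26} states that if $k/(2L)\to s\in[0,\infty)$, $\lambda/(2L)\to r>0$ and $(n-C)/L\to\infty$, then both p-values have tail exponent $\Psi_{r,s}$. Now apply \eqref{eq:sign2}.

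\emph{Case $s=\infty$.} The large-$s$ form of $\xi^\star$ gives $\lambda^2\sim4akL$ with $a=\varrho^2\rho^\star_\theta(\beta)$. Also $k/(n-C)\to\zeta-1$. Fix $x>0$ and set
\[
t_x=1+2x\sqrt{\zeta L/k},\qquad H=\frac{T-t_x\,k\,\SSw/(n-C)}{2\sqrt{\zeta kL}} .
\]
The $F$ statistic exceeds $t_x$ exactly when $H>0$. For $|u|\le1/4$,
\[
\log\E e^{u\chi_d^2(\lambda)}=(d+\lambda)u+du^2+O(\lambda u^2+d|u|^3).
\]
We apply this to $T$ and to $\SSw$, with arguments of order $\sqrt{L/k}\to0$. For every real $u$,
\[
L^{-1}\log\E[e^{uLH}\mid B=1]\to u\bigl(\sqrt{a/\zeta}-x\bigr)+u^2/4 .
\]
The G\"artner--Ellis theorem gives $\Prob(H>0\mid B=1)=p^{-(x-\sqrt{a/\zeta})_+^2+o(1)}$, and likewise $\Prob(H>0\mid B=0)=p^{-x^2+o(1)}$. For $q>0$ and small $\delta>0$, the null quantile at level $p^{-q}$ therefore eventually lies between $t_{\sqrt q-\delta}$ and $t_{\sqrt q+\delta}$. Letting $\delta\to0$,
\[
\Psi^F(q)=\bigl(\sqrt q-\sqrt{a/\zeta}\bigr)_+^2=\Psi_{a/\zeta,0}(q).
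\]
The case $q=0$ is trivial. Replacing $\SSw/(n-C)$ and $\zeta$ by $1$ gives $\Psi^\chi=\Psi_{a,0}$. The signs follow from \eqref{eq:sign2} with $s=0$.

In both cases $\lambda\asymp L+\sqrt{kL}$. The rest of \eqref{eq:orders} follows from $k\le n$, $L=o(n)$ and Chernoff's bound.
\end{proof}

\section{Classifiers with radial weights}

Let $\cF$ be generated by $(B_j,R_j,\SSw(j))_{j\le p}$. Given $\cF$-measurable weights $a_j\ge0$ with $\sum_ja_j^2=1$, consider the classifier $\arg\max_cV_c$ and its \emph{margin} $M$, where
\begin{equation}
\label{eq:M}
V_c=\sum_ja_j\sqrt k\,D_{j,c}X_j,\qquad M=\sqrt{\lambda/n'}\,\sum_ja_jB_j\,\alpha(\sqrt\lambda R_j).
\end{equation}
Every procedure in Section~\ref{sec:method} has this form. For thresholding, $a_j\propto R_j\one\{j\in\hat{\mathcal J}\}$, since the grand means add the same term to every class score.

\begin{lemma}[Accuracy from the margin]
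\label{lem:radial}
Suppose that $\tau\to0$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $M/\sqrt{\log C}\to\infty$ in probability, the accuracy tends to one.
\item If $M\to0$ in probability and $C\to\infty$, the accuracy tends to zero.
\item If $\tau^2\sqrt{\log C}\to0$, $\max_ja_j^2\log C=o_\Prob(1)$ and $M\ge\sqrt S-o_\Prob(1)$, the accuracy is at least $A_C(S)-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry we may take $Y=1$. Given $\cF$, the pairs $(D_j,\nu_j)$ are independent, and the law of each is invariant under simultaneous orthogonal transformations of $\one^\perp$. Split $V=V^0+V^1$ according to $X_j=Z_j+\mu_1^{(j)}$. By \eqref{eq:post} and the fourth-moment bound for spherical coordinates,
\begin{equation}
\label{eq:moments}
\E[V^0\mid\cF]=0,\quad \operatorname{Cov}(V^0\mid\cF)=P,\quad
\E[V^1_c\mid\cF]=MP_{c1},\quad \operatorname{Var}(V_c^1\mid\cF)\le3\tau^2 .
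\end{equation}

\emph{The competing classes.} Let $e_c$ be the standard basis vectors. For $c\ne1$, write $Pe_c=-Pe_1/k+z_c$, where $z_c\perp Pe_1$ and $\|z_c\|^2=(k-1)/k$. Then
\[
V_c=-V_1/k+N_c,\qquad N_c=\sum_ja_jX_j\sqrt k\,\langle D_j,z_c\rangle ,
\]
and the prediction is correct if $(C/k)V_1>\max_{c\ne1}N_c$. Condition on $\cF$ and on all $Z_j$, $D_{j,1}$ and $\nu_{j,1}$. This fixes $X$. The components of the $D_j$ orthogonal to $Pe_1$ are then independent and uniform on spheres of radius at most one, in a space of dimension $k-1$. By \eqref{eq:subg}, $N_c$ is conditionally sub-Gaussian with variance proxy $\Sigma=\sum_ja_j^2X_j^2$. (If $k=1$, then $N_c=0$.) Hence, for $u>0$,
\begin{equation}
\label{eq:max}
\Prob\Bigl\{\max_{c\ne1}N_c>\sqrt{2\Sigma(\log C+u)}\Bigr\}\le e^{-u}.
\end{equation}
Also $\E[\Sigma\mid\cF]\le1+\tau^2$ and $\operatorname{Var}(\Sigma\mid\cF)\le K\max_ja_j^2$.

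(a) We have $(C/k)V_1=M+O_\Prob(1)$ by \eqref{eq:moments}, and $\max_{c\ne1}N_c\le O_\Prob(\sqrt{\log C})$ by \eqref{eq:max}.

(b) Fix an integer $I$. The variables $V^0_1,\dots,V^0_I$ are exchangeable and almost surely distinct, so $V_1^0$ is the largest with probability $1/I$. If it is not the largest and the prediction is correct, then $|V_1^0-V_c^0|\le|V_1^1|+|V_c^1|$ for some $2\le c\le I$. The right side is $o_\Prob(1)$ by \eqref{eq:moments}. Given $\cF$ and the $D_j$, the difference $V_1^0-V_c^0$ is centered normal with variance $\sum_ja_j^2d_j^2$, where $d_j=\sqrt k(D_{j,1}-D_{j,c})$. The $d_j$ are independent of $\cF$ and have a density bounded uniformly in $k\ge3$. By Jensen's inequality,
\[
\E|V_1^0-V_c^0|^{-1/2}\le\E|Z_1|^{-1/2}\;\E\sum_ja_j^2|d_j|^{-1/2}\le K .
\]
So the accuracy is at most $1/I+o(1)$, and $I$ is arbitrary.

(c) Given $\cF$ and the $D_j$, the vector $V^0$ is centered normal with covariance $k\sum_ja_j^2D_jD_j^\top$. Given $\cF$, this matrix has mean $P$, and each entry has variance at most $3\max_ja_j^2$. If $C$ is constant, it follows that $V^0$ converges in law to $\mathcal N(0,P)$. Since $V_1^1-V_c^1=M+o_\Prob(1)$ for $c\ne1$, the claim follows.

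If $C\to\infty$, then $V_1^0$ converges in law to $\mathcal N(0,1)$, and $(C/k)V_1=M+V_1^0+o_\Prob(1)$. The assumptions give $\Sigma\le1+o_\Prob(1/\sqrt{\log C})$. Taking $u=(\log C)^{1/4}$ in \eqref{eq:max} gives $\max_{c\ne1}N_c\le\sqrt{2\log C}+o_\Prob(1)$. Now use \eqref{eq:AC}.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact} (Exact optimal accuracy)}

\subsection{A reference law}

Let $\Prob_c$ be the law of $(W,X)$ given $Y=c$. The other components of the training data act only as independent randomization. For one feature, let $v$ be the $c$-th coordinate of $\sqrt C\,U$, and put
\[
\mathcal E(\mu,x)=e^{\mu x-\mu^2/2},\qquad \psi(x)=\E\,\mathcal E(\tau v,x).
\]
Under $\Prob_c$, the conditional density of $X$ given $W$ is $m_c\phi$. We compare it with $\bar m\phi$, where
\[
m_c(x)=1-w+w\,\E[\mathcal E(\tau v,x)\mid W,B=1],\qquad \bar m(x)=\E[m_c(x)\mid R]=1-w+w\psi(x).
\]
The function $\bar m$ does not depend on $c$, and $\bar m\ge e^{-\tau^2/2}$ by Jensen's inequality.

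Let $\Q$ be the law under which the features are independent, $W_j$ keeps its distribution, and $X_j$ has conditional density $\bar m\phi$. The pair $(R,X)$ has the same law under $\Q$ and $\Prob_c$. Under $\Q$, the direction $D$ is uniform and independent of this pair. Put
\[
h=\frac{m_c(X)}{\bar m(X)}-1,\qquad y=\frac{\omega(R)D_c}{\sqrt{n_c}}=\tau w\,\alpha(\kappa)\sqrt C\,D_c ,
\]
where $D_c$ is the $c$-th coordinate of $D$. Restoring the feature index, define
\[
\cL_c=\frac{d\Prob_c}{d\Q}=\prod_j(1+h_j),\qquad V_c^\star=\sum_jy_jX_j .
\]
Finally, let $s_1=\E y^2=\tau^2\,\E[w^2\alpha(\kappa)^2]$ and $\bar S=ps_1=kS/C$.

\subsection{Expansion of the likelihood ratio}

\begin{lemma}[Likelihood-ratio expansion]
\label{lem:lr}
If $\tau$ is smaller than an absolute constant, the following hold with absolute constants.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\E_\Q(\cL_c-1)^2\le e^{KS}-1$.
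\item Under $\Prob_c$, $V_c^\star$ has mean $\bar S$ and variance $\bar S(1+O(\tau^2))$. Under both $\Prob_c$ and $\Q$, $\E(yX)^4\le K\tau^2s_1$.
\item Under $\Prob_c$, $\log\cL_c-V^\star_c$ has mean at most $-\bar S/2+K\tau^2S$ and variance at most $K\tau^2S$.
\end{enumerate}
In addition, for each fixed $t\ge2$ and all sufficiently small $\tau$,
\begin{equation}
\label{eq:tmoment}
\E_c|\log(1+h)|^t\le K_t\tau^t .
\end{equation}
\end{lemma}

\begin{proof}
We have $|e^z-1|\le|z|e^{|z|}$, and $|\tau vx-\tau^2v^2/2|\le\tau(v^2+x^2)$ for $\tau\le1$. Since $\E e^{v^2/4}\le\sqrt2$, for each fixed $t\ge1$ and small $\tau$,
\begin{equation}
\label{eq:Et}
\E\int|\mathcal E(\tau v,x)-1|^t\phi(x)\,dx\le K_t\tau^t .
\end{equation}

(a) Write $\mathcal E(\mu,x)=1+\mu x+\mathcal R(\mu,x)$. In $L^2(\phi)$, the remainder is orthogonal to $1$ and $x$, and has squared norm $e^{\mu^2}-1-\mu^2$. By \eqref{eq:post},
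\[
m_c(x)-\bar m(x)=yx+g(x),\qquad g(x)=w\bigl\{\E[\mathcal R(\tau v,x)\mid W,B=1]-\E\,\mathcal R(\tau v,x)\bigr\}.
\]
Apply Lemma~\ref{lem:bessel}(b) for each $x$ and $R$, and integrate. This gives
\begin{equation}
\label{eq:g}
\E\int g^2\phi\le\E[w^2\alpha(\kappa)^2]\;\E\bigl[e^{\tau^2v^2}-1-\tau^2v^2\bigr]\le2\tau^2s_1 ,
\end{equation}
because the last expectation is at most $(1-2\tau^2)^{-1/2}-1-\tau^2\le2\tau^4$. As $g$ is orthogonal to $x$,
\begin{equation}
\label{eq:h2}
\E_\Q h^2=\E\int\frac{(yx+g)^2}{\bar m}\,\phi\le e^{\tau^2/2}(1+2\tau^2)s_1 .
\end{equation}
Since $\E_\Q h=0$, we have $\E_\Q\cL_c^2=(1+\E_\Q h^2)^p$, which proves (a).

(b) Given $R$, the variables $\sqrt C\,D_c$, $v$ and $X$ have bounded moments of every fixed order. Hence $\E(yX)^4\le K\tau^4\E[w^4\alpha(\kappa)^4]\le K\tau^2s_1$ under either law. Under $\Prob_c$ we have $\E_c[X\mid W]=y$, so $\E_c\,yX=s_1\le\tau^2$. Also $\E_c\,y^2X^2=s_1+\tau^2\E[By^2v^2]=s_1(1+O(\tau^2))$. Summing over features proves (b).

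(c) Put $h_0=yX$ and
\[
z=h-h_0=\frac{yX(1-\bar m(X))+g(X)}{\bar m(X)} .
\]
We have $|1-\bar m|\le|\psi-1|$. Moreover, $\int x^2(\psi-1)^2\phi\le K\tau^2$ by Cauchy--Schwarz and \eqref{eq:Et} with $t=4$. Together with \eqref{eq:g} and (b), this gives
\begin{equation}
\label{eq:hz}
\E_\Q(h_0^4+z^2)\le K\tau^2s_1 .
\end{equation}
For all real $h_0,z$ with $h=h_0+z>-1$,
\begin{equation}
\label{eq:elem}
\Bigl|(1+h)\log(1+h)-h-\frac{h^2}2+\frac{h_0^3}6\Bigr|+(1+h)\bigl(\log(1+h)-h_0\bigr)^2\le K(h_0^4+z^2).
\end{equation}
If $|h_0|,|z|\le1/4$, this follows from Taylor's formula and $2h_0^2|z|\le h_0^4+z^2$. Otherwise $h_0^4+z^2\ge1/256$. In that case the inequalities $0\le(1+h)\log(1+h)-h\le h^2$ and $(1+h)\log^2(1+h)\le h^2$ bound the left side by $K(1+h_0^4+z^2)$, which suffices.

Under $\Q$ we have $\E_\Q h_0^3=0$, because $D$ is symmetric and independent of $(R,X)$. Taking $\Q$-expectations in \eqref{eq:elem} and using \eqref{eq:h2} and \eqref{eq:hz}, we obtain
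\[
\E_c\log(1+h)\le\frac{s_1}2+K\tau^2s_1,\qquad \E_c\bigl(\log(1+h)-yX\bigr)^2\le K\tau^2s_1 .
\]
Since $\E_c\,yX=s_1$, summing over the independent features proves (c).

Finally, $(1+h)|\log(1+h)|^t\le K_t|h|^t$ for $t\ge2$. The bound $\bar m\ge e^{-\tau^2/2}$, Jensen's inequality and \eqref{eq:Et} give $\E_\Q|h|^t\le K_t\tau^t$. This proves \eqref{eq:tmoment}.
\end{proof}

\subsection{The upper bound on the accuracy}

The accuracy of a classifier $\hat Y$ is $C^{-1}\sum_c\E_\Q[\cL_c\one\{\hat Y=c\}]$. Splitting according to whether $\cL_c\le a$, and using the symmetry between classes, gives the bound of \citet{vh94}:
\begin{equation}
\label{eq:vh}
\Acc^\star\le\frac aC+\Prob_1(\cL_1>a)\qquad\text{for every }a>0 .
\end{equation}

\emph{Case $C\to\infty$.} If $S\ge3\log C$, then $A_C(S)\to1$ and there is nothing to prove. Let $S\le3\log C$, so that $\bar S=S+o(1)$. By Lemma~\ref{lem:lr}(c) and the assumption $\tau^2\sqrt{\log C}\to0$, under $\Prob_1$,
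\[
\log\cL_1\le S/2+(V_1^\star-\bar S)+o_\Prob(\sqrt{\log C}).
\]
Take $\log a=\log C-(\log C)^{1/4}$ in \eqref{eq:vh}. If $S\le\log C$, Chebyshev's inequality gives $\Acc^\star\to0$. If $\log C\le S\le3\log C$, Lemma~\ref{lem:lr}(b) and Lyapunov's theorem show that $(V_1^\star-\bar S)/\sqrt S$ is asymptotically standard normal. Thus
\[
\Acc^\star\le\Phi\Bigl(\bigl(\sqrt S-\sqrt{2\log C}\bigr)\,\frac{\sqrt S+\sqrt{2\log C}}{2\sqrt S}\Bigr)+o(1).
\]
The fraction is at least $1/2$, and it tends to one whenever the first factor is bounded. By \eqref{eq:AC}, the right side is $A_C(S)+o(1)$.

\emph{Case $C$ constant.} We may assume $S\to S_\infty<\infty$. Under $\Q$, the vector $V^\star$ is a sum of independent centered terms and has covariance $S(1+O(\tau^2))P$. By Lemma~\ref{lem:lr}(b), it converges in law to $\sqrt{S_\infty}\,PZ$, where $Z\sim\mathcal N(0,I_C)$. For $u>0$, let
\[
E_c=\bigl\{\log\cL_c\le\min(V_c^\star-\bar S/2+u,\,1/u)\bigr\}.
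\]
Lemma~\ref{lem:lr}(b,c) gives $\lim_{u\to0}\limsup_p\{1-\Prob_c(E_c)\}=0$. Moreover,
\[
\Acc^\star\le\frac1C\,\E_\Q\max_c\exp\bigl\{\min(V_c^\star-\bar S/2+u,\,1/u)\bigr\}+1-\Prob_1(E_1).
\]
Let $p\to\infty$ and then $u\to0$. We find
\[
\limsup\Acc^\star\le\frac1C\,\E\max_c\exp\Bigl\{\sqrt{S_\infty}\,(PZ)_c-\frac{kS_\infty}{2C}\Bigr\}.
\]
The right side is the Bayes accuracy for the $C$ laws $\mathcal N(\sqrt{S_\infty}Pe_c,I_C)$. A common translation moves their means to $\sqrt{S_\infty}\,e_c$, so it equals $A_C(S_\infty)$.

\subsection{The lower bound on the accuracy}

If $S/\log C\to0$, then $A_C(S)=1/C+o(1)$, which guessing attains. Suppose that $S\ge c_0\log C$, and take $a_j\propto\omega(R_j)$. Then $M=\mathsf A/\sqrt{\mathsf N}$, where
\begin{equation}
\label{eq:AN}
\mathsf A=\frac1{n'}\sum_j\omega(R_j)B_j\sqrt\lambda\,\alpha(\sqrt\lambda R_j),\qquad \mathsf N=\frac1{n'}\sum_j\omega(R_j)^2 .
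\end{equation}
Both have mean $S$ and variance at most $S\lambda/n'\le2\tau^2S$. Hence $M=\sqrt S+O_\Prob(\tau)$, and $\max_ja_j^2\le2\tau^2/\mathsf N=O_\Prob(\tau^2/\log C)$. Lemma~\ref{lem:radial}(c) completes the proof. \qed

\section{Proof of Theorem~\ref{thm:imp} (Impossibility below the boundary)}

\subsection{The parameter $S$ is polynomially small}

Let $\Psi=\Psi^\chi$ and $\Delta=\Delta(\Psi)<0$, as in Lemma~\ref{lem:tail}. On the event $T\le K(k+L)$, Lemma~\ref{lem:bessel}(a) and \eqref{eq:orders} give
\[
\omega^2\le w^2\min\{\lambda,\lambda^2T/k^2\}\le KLw^2 .
\]
Here the first term of the minimum is used when $k\le L$, and the second otherwise. Since $\E w^2=\E[wB]$,
\[
S\le p^{\bar\theta-\beta+o(1)}\,\E[w\mid B=1]+p^{-2}.
\]
Choose $0<\delta\le|\Delta|/2$ with $\bar\theta/\delta$ an integer, and let $q\in\{0,\delta,\dots,\bar\theta-\delta\}$. The likelihood ratio $\ell$ increases with $R$. On the event $p^{-q-\delta}<\pi^\chi\le p^{-q}$, therefore,
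\[
w\le2\epsilon\ell\le2\epsilon\,\frac{\Prob(\pi^\chi\le p^{-q-\delta}\mid B=1)}{p^{-q-\delta}}\le p^{-\beta+q+\delta-\Psi(q)+o(1)} .
\]
Given $B=1$, this event has probability at most $p^{-\Psi(q)+o(1)}$. Its contribution to the bound on $S$ is thus at most $p^{\Delta+\delta+o(1)}$. On the remaining event $\pi^\chi\le p^{-\bar\theta}$ we use $w\le1$. Its contribution is at most $p^{\bar\theta-\beta-\Psi(\bar\theta)+o(1)}\le p^{\Delta/2+o(1)}$. Hence $S\le p^{-d}$ for some fixed $d>0$ and all large $p$.

\subsection{Conclusion: accuracy relative to chance}

Guessing has accuracy $1/C$, so only an upper bound is needed. If $C\le p^{d/2}$, Lemma~\ref{lem:lr}(a) gives
\[
C\,\Acc^\star=\E_\Q\max_c\cL_c\le1+\Bigl(\sum_c\E_\Q(\cL_c-1)^2\Bigr)^{1/2}\le1+K\sqrt{CS}=1+o(1).
\]
If $C>p^{d/2}$, then $n>p^{d/2}$, so $\tau\le p^{-d/9}$ for large $p$ by \eqref{eq:orders}. Under $\Prob_1$, the mean and the variance of $\log\cL_1$ are at most $KS$, by Lemma~\ref{lem:lr}(b,c). Fix $u>0$. Rosenthal's inequality and \eqref{eq:tmoment} give
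\[
\Prob_1(\log\cL_1>u)\le K_{t,u}\bigl(S^{t/2}+p\tau^t\bigr)\le p^{-2}
\]
for a sufficiently large fixed $t$ and all large $p$. Since $C\le p$, \eqref{eq:vh} yields $C\,\Acc^\star\le e^u+o(1)$. Let $u\to0$. \qed

\section{Proof of Theorem~\ref{thm:hct} (The threshold of \DPHCT{})}

Let $\TP(t)$ and $\FP(t)$ count the useful and the useless features with p-value at most $t$, and let $N(t)$ be their sum. Without an argument, these counts refer to the selected threshold $\hat t$. With $\kappa_j=\sqrt\lambda R_j$, the margin \eqref{eq:M} of a thresholding classifier is
\begin{equation}
\label{eq:Mthr}
M=\frac{\sum_{j\in\hat{\mathcal J}}B_j\,\kappa_j\alpha(\kappa_j)}{\bigl(n'\sum_{j\in\hat{\mathcal J}}T_j\bigr)^{1/2}} .
\end{equation}

\subsection{Selected counts}

The following argument is that of \citet[Theorem~8]{mk26}, with the exponent tracked.

\begin{lemma}[Selected counts]
\label{lem:counts}
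Apply the HC threshold to the p-values $\pi_j^\bullet$, where $\bullet\in\{\chi,F\}$. If $\Delta(\Psi^\bullet)>0$, then for some fixed $d>0$, with high probability,
\[
\hat t\le\gamma_0\qquad\text{and}\qquad \TP^2/N\ge p^{\theta+d}.
\]
\end{lemma}

\begin{proof}
Write $\Psi=\Psi^\bullet$. Choose $q\in(0,\bar\theta)$ with $\bar\theta-2\beta+q-2\Psi(q)>0$, and put $A=1-\beta-\Psi(q)$. Then $2A-(1-q)>\theta$, and hence also $A>\theta$. So for some $d>0$,
\[
2A-\max\{A,1-q\}>\theta+2d .
\]
Since $\bar\theta<2\beta$, we also have $\Psi(q)<q$. At $t_0=p^{-q}$, the count $N(t_0)$ is binomial, with
\[
\E N(t_0)-pt_0=p\epsilon\bigl(p^{-\Psi(q)+o(1)}-p^{-q}\bigr)=p^{A+o(1)},\qquad \E N(t_0)=p^{\max\{A,1-q\}+o(1)} .
\]
By Chebyshev's inequality, with high probability $1\le N(t_0)\le\gamma_0p$ and $N(t_0)-pt_0\ge p^{\theta/2+d}\sqrt{N(t_0)}$. The index $j=N(t_0)$ has $\pi_{(j)}\le t_0$, so the maximal HC score is at least $p^{\theta/2+d}$. As $N=j^\star$ almost surely,
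\[
N-p\hat t\ge p^{\theta/2+d}\sqrt{(1-\gamma_0)N}.
\]
In particular, $\hat t<N/p\le\gamma_0$. Bernstein's inequality at the points $t=i/p$, together with monotonicity, shows that with high probability $\FP(t)\le pt+K(\sqrt{ptL}+L)$ for all $t\in[0,1]$. Therefore $\TP\ge N-p\hat t-KL\sqrt N\ge c_0\,p^{\theta/2+d}\sqrt N$, which proves the lemma.
\end{proof}

\subsection{Success above the threshold: parts (a) and (b)}

In case (b), Lemmas~\ref{lem:tail} and~\ref{lem:counts} apply to the $F$-test p-values. In case (a) they apply to $\pi^\chi$. The conclusion of Lemma~\ref{lem:counts} is then an event determined by $(\nu,W)$, so Lemma~\ref{lem:pool} transfers it to the pooled p-values.

We next bound the selected $T_j$ from below. If $F$ has the law $F_{k,n-C}$ or $\chi^2_k/k$, Jensen's inequality gives $\E F^{-1/4}\le\E|Z_1|^{-1/2}$. Hence $\Prob(F\le x)\le Kx^{1/4}$, and a p-value at most $\gamma_0$ forces the corresponding statistic to be at least $c_0$. With high probability, $\hat\sigma^2\ge1/2$ and $\min_j\SSw(j)/(n-C)\ge1/2$, because $L=o(n-C)$. Together with \eqref{eq:orders}, this shows that with high probability every selected feature satisfies
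\[
c_0k\le T_j\le K(k+L).
\]
By Lemma~\ref{lem:bessel}(a) and \eqref{eq:orders}, such a feature has
\[
\kappa_j\alpha(\kappa_j)\ge\frac{\kappa_j^2}{k+\kappa_j}\ge c_0\min\{\lambda,\sqrt{\lambda k}\}\ge c_0\sqrt{kL}.
\]
Substituting in \eqref{eq:Mthr},
\[
M^2\ge c_0\,\frac{kL}{k+L}\cdot\frac{\TP^2}{nN}\ge p^{d+o(1)} .
\]
Since $\log C\le L$, Lemma~\ref{lem:radial}(a) proves (a) and (b).

\subsection{Failure below the threshold: part (c)}

If $\zeta=1$, the claim follows from Theorem~\ref{thm:imp}. Let $\zeta>1$. Then $k\asymp n\gg L$ and $\lambda\asymp\sqrt{kL}$, so with high probability $k/2\le T_j\le2k$ for all $j$. Since $\kappa\alpha(\kappa)\le\kappa^2/k$, \eqref{eq:Mthr} gives
\begin{equation}
\label{eq:Mupper}
M^2\le\frac{KL}n\,\sup_{t:\,N(t)\ge1}\frac{\TP(t)^2}{N(t)} .
\end{equation}
Let $\Psi=\Psi^F$ and $\Delta=\Delta(\Psi)<0$. Choose $0<\delta\le|\Delta|/2$ such that $\bar\theta/\delta$ is an integer larger than one. For $t\le p^{-\bar\theta+\delta}$, Markov's inequality gives
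\[
\frac{\TP(t)^2}{N(t)}\le\TP(p^{-\bar\theta+\delta})=O_\Prob\bigl(p^{1-\beta-\Psi(\bar\theta-\delta)+o(1)}\bigr)=O_\Prob\bigl(p^{\theta+(\Delta+\delta)/2+o(1)}\bigr).
\]
Every other $t$ lies in an interval $[p^{-q-\delta},p^{-q}]$ with $q\in\{0,\delta,\dots,\bar\theta-2\delta\}$. With high probability, $N(t)\ge\FP(p^{-q-\delta})\ge p^{1-q-\delta}/2$ on this interval. Also $\TP(t)\le\TP(p^{-q})=O_\Prob(p^{1-\beta-\Psi(q)+o(1)})$. Hence, uniformly on the interval,
\[
\TP(t)^2/N(t)=O_\Prob\bigl(p^{\theta+\Delta+\delta+o(1)}\bigr).
\]
By \eqref{eq:Mupper}, $M\to0$ in probability for every threshold rule, and Lemma~\ref{lem:radial}(b) shows that the accuracy tends to zero. If no feature is selected, the classifier guesses, which adds at most $1/C$. To apply the lemma, we may use the weights $(1,0,\dots,0)$ on that event, as they give $M\le\sqrt2\tau$. \qed

\section{Proof of Theorem~\ref{thm:sw} (Adaptive optimality)}

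Put $\bar L=\log(np)$ and $b=\sqrt n/\bar L$. By assumption, $b\ge\max\{\sqrt\lambda,\sqrt{\bar L}\}$. Since $\log C\le\bar L$, Theorem~\ref{thm:exact} applies and gives the upper bound.

Suppose first that $S/\log C\to0$. If $C\to\infty$, then $A_C(S)\to0$. If $C$ is constant, Lemma~\ref{lem:lr}(a) shows that each $\Prob_c$ is within $o(1)$ of $\Q$ in total variation, so every classifier has accuracy $1/C+o(1)$. We may therefore assume $S\ge c_0\log C$. Until the last step, we run \DPSW{} with $R_j$ in place of $\hat R_j$.

For functions of $R$, define $\langle f,f'\rangle_*=(p/n')\,\E[f(R)f'(R)]$, so that $\|\omega\|_*^2=S$. Let $\mathsf A_g$ and $\mathsf N_g$ be the sums \eqref{eq:AN} with $\omega_g$ in place of $\omega$.

\paragraph{Step 1: means.}
We have $\E\mathsf A_g=\langle\omega_g,\omega\rangle_*$ and $\E\mathsf N_g=\|\omega_g\|_*^2$. The field $W\mapsto\omega_g(R)D$ on $\one^\perp$ is the posterior mean under the parameters $g=(\epsilon',\lambda')$. Its Jacobian is the posterior covariance, whose trace is $\lambda'w_g-\omega_g^2$. Stein's identity therefore gives
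\[
\E[\omega_g\omega]=\E\langle\omega_gD,\nu\rangle=\E[R\omega_g-\lambda'w_g+\omega_g^2].
\]
It follows that $\E\,\Xi_g/n'=S-\|\omega_g-\omega\|_*^2$.

\paragraph{Step 2: uniform concentration.}
By Gaussian concentration, there is a constant $K_1$ such that $|R-\sqrt k|\le K_1b$ except with probability $(np)^{-20}$. Put $\tilde\omega_g=\omega_g(\max\{R,\sqrt k/2\})\le b$. We claim that on this event each summand of $\Xi_g$, $n'\mathsf A_g$ and $n'\mathsf N_g$ is at most $Kb\,\tilde\omega_g$ in absolute value. Only the term $R\omega_g-\lambda'w_g$ needs an argument. By Lemma~\ref{lem:bessel}(a),
\[
\lambda'w_g(R)=\omega_g(R)\bigl(k/R+\vartheta\sqrt{\lambda'}\bigr)\qquad\text{for some }\vartheta\in[0,1].
\]
If $R\ge\sqrt k/2$, then $|R-k/R|\le3|R-\sqrt k|$, and the claim follows. If $R<\sqrt k/2$, then $R<\sqrt k/2\le K_1b$. As $w_g$ and $\omega_g$ are nondecreasing, $R\omega_g\le K_1b\,\tilde\omega_g$ and $\lambda'w_g(R)\le\lambda'w_g(\sqrt k/2)\le(2\sqrt k+b)\tilde\omega_g$. This proves the claim.

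The Paley--Zygmund inequality gives $\Prob(R\ge\sqrt k/2)\ge\Prob(\chi_k^2\ge k/4)\ge3/16$, so $\E\tilde\omega_g^2\le K\E\omega_g^2$. The summands truncated to the event above are thus bounded by $Kb^2$ and have second moments at most $Kb^2\E\omega_g^2$. The untruncated summands have second moments $O(n^2)$, so truncation changes the mean of each sum by $O((np)^{-9})$. Apply Bernstein's inequality and a union bound over $\mathcal G$. With high probability, for all $g\in\mathcal G$, each of $\Xi_g/n'$, $\mathsf A_g$ and $\mathsf N_g$ differs from its mean by at most
\begin{equation}
\label{eq:dev}
K\Bigl(b\sqrt{\bar L/n'}\,\|\omega_g\|_*+b^2\bar L/n'\Bigr)\le\gamma\bigl(\|\omega_g\|_*+\gamma\bigr),\qquad\text{where }\gamma=K/\sqrt{\bar L}\to0 .
\end{equation}

\paragraph{Step 3: the grid.}
Some $g_0\in\mathcal G$ has $\epsilon'$ and $\sqrt{\lambda'}$ within $1/(np)$ of $\epsilon$ and $\sqrt\lambda$. The two priors can be coupled so that $\E\|\nu-\nu'\|\le\iota:=(b+1)/(np)$. Let $f$ and $f'$ be the corresponding densities of $W$. The $L^1$ distance between two translates of a standard normal density is at most the length of the shift. Hence
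\[
\int|f-f'|\le\iota,\qquad \int\|\omega Df-\omega_{g_0}Df'\|\le(1+b)\iota .
\]
So $\E|\omega-\omega_{g_0}|\le(1+2b)\iota$. Since $|\omega-\omega_{g_0}|\le b$, we get $d_0^2:=\|\omega-\omega_{g_0}\|_*^2\le Kb^3/n^2\to0$.

\paragraph{Step 4: the margin.}
Work on the event \eqref{eq:dev}, and put $d=\|\omega_{\hat g}-\omega\|_*$. The inequality $\Xi_{\hat g}\ge\Xi_{g_0}$ gives
\[
d^2\le d_0^2+\gamma(2\sqrt S+d+d_0+2\gamma).
\]
Since $S$ is bounded away from zero, $d^2=o(\sqrt S)$ and $\|\omega_{\hat g}\|_*\sim\sqrt S$. The distance from $\omega$ to the line spanned by $\omega_{\hat g}$ is at most $d$, and both functions are nonnegative. Using \eqref{eq:dev} again,
\begin{equation}
\label{eq:final}
\frac{\mathsf A_{\hat g}}{\sqrt{\mathsf N_{\hat g}}}=\frac{\langle\omega_{\hat g},\omega\rangle_*}{\|\omega_{\hat g}\|_*}+O(\gamma)\ge\sqrt{S-d^2}-o(1)=\sqrt S-o(1),\qquad \mathsf N_{\hat g}\ge\frac S2 .
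\end{equation}

\paragraph{Step 5: unknown variance.}
The event \eqref{eq:final} is determined by $(\nu,W)$. By Lemma~\ref{lem:pool}, it still holds with high probability when every $R_j$ is replaced by $\hat R_j=R_j/\hat\sigma$. The margin \eqref{eq:M} of \DPSW{} differs from the resulting ratio only in having $\alpha(\sqrt\lambda R_j)$ in place of $\alpha(\sqrt\lambda\hat R_j)$. By the monotonicity statements in Lemma~\ref{lem:bessel}(a), the former is at least $\min\{1,\hat\sigma\}$ times the latter. Since $S\le2p\tau^2$ and $\hat\sigma=1+O_\Prob((np)^{-1/2})$, we obtain $M\ge\sqrt S-o_\Prob(1)$. Also $\max_ja_j^2\le2b^2/(n'S)=o(1/\log C)$ with high probability. Lemma~\ref{lem:radial}(c) completes the proof. \qed

\section{Proof of Corollary~\ref{cor:outer} (Dense and very rare useful features)}

By \eqref{eq:post} and Cauchy--Schwarz, every event $E$ determined by $W$ satisfies
\begin{equation}
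\label{eq:cs}
\E\omega^2\ge\frac{\bigl(\E[\langle\nu,W\rangle\one_E]\bigr)^2}{\E[T\one_E]} .
\end{equation}

\emph{Case $\beta<(1-\theta)/2$.} Here $\lambda^2/k=p^{\theta-1+2\beta+o(1)}\to0$, so $\tau^2\le n^{-1/2}$ eventually. Taking $E$ to be the whole space gives $\E\omega^2\ge\epsilon^2\lambda^2/(k+\epsilon\lambda)\sim\epsilon^2\lambda^2/k$.

For the upper bound, regard $\ell$ as a function of $W$, so that $\omega D=\epsilon\nabla\ell/(1-\epsilon+\epsilon\ell)$. Let $U'$ be an independent copy of $U$. The comparison of spherical and normal moments gives
\[
\E\omega^2\le\frac{\epsilon^2}{1-\epsilon}\,\E\bigl[\|\nabla\ell\|^2\mid B=0\bigr]
=\frac{\epsilon^2}{1-\epsilon}\,\E\bigl[\lambda\langle U,U'\rangle e^{\lambda\langle U,U'\rangle}\bigr]
\le\frac{\epsilon^2}{1-\epsilon}\,\frac{\lambda^2}k\,e^{\lambda^2/(2k)} .
\]
Thus $S\sim p\epsilon^2\lambda^2/(nC)\sim2\varrho^2\log C$.

\emph{Case $\beta>1-\theta$.} Put $H=2n\log C/(p\epsilon)=p^{\theta-1+\beta+o(1)}$. Up to factors $1+o(1)$, the quantity $\lambda^2/(\lambda+k)$ lies between $\varrho H$ and $\varrho^2H$, so it grows like a positive power of $p$. Also $\lambda_\dagger\le H+\sqrt{HC}$ and $H/n=p^{\beta-1+o(1)}$, so $\tau$ is polynomially small.

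Take $E=\{T>k+\lambda/2\}$. By Chernoff's bound, $\Prob(E\mid B=0)$ and $1-\Prob(E\mid B=1)$ are at most $\exp\{-c_0\lambda^2/(\lambda+k)\}$, which is smaller than every power of $p$. Hence \eqref{eq:cs} gives $\E\omega^2\ge(1-o(1))\,\epsilon\lambda^2/(\lambda+k)$.

For the upper bound, $w^2\le w$ gives $\E\omega^2\le\epsilon\lambda\,\E[\alpha(\sqrt{\lambda T})^2\mid B=1]$. The last inequality in Lemma~\ref{lem:bessel}(a) shows that $\alpha(\kappa)^2\le\lambda/(\lambda+k-1)$ at $\kappa^2=\lambda(\lambda+k-1)$. By the monotonicity statements of the same lemma,
\[
\alpha(\sqrt{\lambda T})^2\le\frac\lambda{\lambda+k-1}\max\Bigl\{1,\frac T{\lambda+k-1}\Bigr\}.
\]
Given $B=1$, the expectation of the maximum tends to one. Thus $S\sim p\epsilon\lambda^2/(n(\lambda+k))$, and $S/(2\log C)$ lies between $\varrho+o(1)$ and $\varrho^2+o(1)$.

In both cases Theorems~\ref{thm:exact} and~\ref{thm:sw} apply. The ratio $S/(2\log C)$ is bounded away from one, and lies on the same side of one as $\varrho$. The corollary follows from \eqref{eq:AC}. \qed

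\end{document}
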